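\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hypertexnames=false,colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\clp}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fair Data Exchange That Is Stable Against Resale by Barter}
\author{Claude}
\date{Autonomous unpublished manuscript}

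\begin{document}
\maketitle

\begin{abstract}
Organizations that trade data without money want each participant's utility to equal the credit it earns (\emph{reciprocity}), and they want no group to prefer trading on its own (\emph{core stability}). Core stability lets a deviating group use only the data its members own. But data can be copied, so a group can also barter the data its members have \emph{received}, and this can destroy a reciprocal, core-stable exchange. We call an exchange \emph{resale-proof} if no coalition can make all its members strictly better off, without side payments, by pooling everything they own or have received.

We prove that an exactly reciprocal, resale-proof exchange of divisible datasets exists for all continuous monotone utilities and all continuous, nonnegative, normalized and efficient shares. Our main result is an algorithm for cross-monotone shares, which include Shapley shares of monotone submodular utilities. For $n$ agents whose shares are $L$-Lipschitz in their own contributions, it finds an exactly resale-proof, $\eps$-reciprocal exchange in time $\poly(n,\log L,\log(1/\eps))$, given efficient high-precision evaluation of shares. It reduces the problem to $n$ fixed points of $\ell_1$-contractions and applies the recent algorithm of Fan and Kim. If shares can only be estimated, the time is $\poly(n,L,1/\eps)$. Akrami and Chaudhury obtained a bound of the latter form for core stability alone. Under additively separable utilities with Shapley shares, resale-proofness costs no welfare. Under cross-monotone Lipschitz shares, its worst-case cost equals that of core stability.

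For arbitrary monotone utilities, the problem with Shapley shares is PPAD-hard. If records are instead credited as they are delivered, we give a one-pass protocol whose outcome is resale-proof and whose imbalances never exceed $O(\log^2 n)$ times the largest total value of one record.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}
\label{sec:introduction}

\paragraph{Data exchange.}
Hospitals, research groups and firms often hold data that would improve one another's models, and they often cannot buy or sell it. They can still barter. In the model of Akrami et al.~\cite{ACGM25}, which is closely related to that of Bhaskara et al.~\cite{BGI24}, a platform decides what fraction of each dataset every agent receives. A share rule, such as the Shapley value, then divides each recipient's utility among its donors as credit. The exchange is \emph{reciprocal} if every agent's total credit equals its utility. It is \emph{core-stable} if no coalition can make all its members strictly better off using only their own datasets.

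Akrami et al.\ proved that the two requirements can always be met together. Akrami and Chaudhury~\cite{AC26} then studied computation. For cross-monotone shares with Lipschitz bound $L$, they find a core-stable, $\eps$-reciprocal exchange in time $\poly(n,L,1/\eps)$. For supermodular utilities with Shapley shares, they prove $\PPAD$-hardness.

\paragraph{Resale.}
Whoever receives information can trade it again without giving it up~\cite{Arr62}. Core stability ignores this possibility. Akrami et al.\ observe that a platform can prevent redistribution by releasing only gradients. When the data itself is delivered, however, the omission matters even for linear utilities.

Consider $k$ large agents and $k$ small agents. A small agent values each large dataset at $1/k$, a large agent values each small dataset at $1/k^2$, and all other values are zero. Give the large agents all the data. Give the $i$th small agent all small datasets and the $i$th large dataset. Every agent has utility $1/k$ and earns credit $1/k$. The exchange is core-stable, since the large agents cannot gain and the small agents own nothing that they value. Now let the small agents swap the copies they were given. Each of them reaches utility $1$, and each large agent ends up contributing $k$ times what it receives.

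Here the platform could have given every small agent the same first $1/k$ of every large dataset. Utilities and credits would be unchanged, and there would be nothing left to swap. This raises the question of whether fair exchange ever needs an enforceable ban on such deals.

We call an exchange \emph{resale-proof} if no coalition can make all its members strictly better off by pooling everything they own or have received. This strengthens core stability. As in the underlying model, deals involve no money, and every participant must gain. Coalitions take the platform's exchange as given.

\paragraph{Our contributions.}
We show that the existence theorem of~\cite{ACGM25} and the algorithmic theorem of~\cite{AC26} both hold with resale-proofness in place of core stability. Utilities are monotone with values in $[0,1]$, and errors are additive.
\begin{enumerate}
\item \emph{Existence.} An exactly reciprocal, resale-proof exchange exists under the assumptions of~\cite{ACGM25}: divisible data, continuous utilities, and continuous admissible shares (Theorem~\ref{thm:existence}). The proof is short, but the particular solutions it produces are $\PPAD$-hard to find even for submodular utilities with Shapley shares (Proposition~\ref{prop:status-hard}).

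\item \emph{A polynomial-time algorithm for diminishing returns.} For cross-monotone shares with own-coordinate Lipschitz bound $L$, we compute an exactly resale-proof, $\eps$-reciprocal exchange (Theorem~\ref{thm:main}). If shares can be evaluated to $b$ bits in time polynomial in $b$ and the input size, the running time is polynomial in the input size, $\log L$ and $\log(1/\eps)$. This bound uses the fixed-point algorithm of Fan and Kim~\cite{FK26}. With the weaker approximate oracles of~\cite{AC26}, a self-contained version is polynomial in the input size, $L$ and $1/\eps$, with a larger polynomial than theirs.

\item \emph{The tight welfare cost.} Suppose in addition that, under full sharing, every donor's credit is at least $\gamma$ times its stand-alone value. Then every reciprocal exchange can be replaced by a reciprocal, resale-proof one in which each agent keeps a $\gamma$ fraction of its utility. Our algorithm attains a $\gamma$ fraction of the optimal reciprocal welfare, up to $\eps$ (Corollary~\ref{cor:welfare}). No better factor holds for cross-monotone shares even under core stability alone (Proposition~\ref{prop:tight}). Additively separable utilities with Shapley shares have $\gamma=1$.

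\item \emph{Complementary datasets.} With Shapley shares of the final bundles, the general problem inherits the hardness result of~\cite{AC26}. A different accounting avoids it. If each record is credited with the gain it causes when delivered, a one-pass protocol works for all monotone utilities over indivisible records. Its outcome is resale-proof, and all imbalances stay within $O(\log^2 n)$ times the largest total value of a record (Theorem~\ref{thm:stream}).
\end{enumerate}

\subsection{Technical Overview}
\label{sec:overview}

\paragraph{Nested exchanges.}
Suppose that every agent receives its own data and that the bundles form a chain under inclusion. In any coalition, one member then already holds everything the others could offer, so the exchange is resale-proof. For strictly increasing utilities, this structure is also necessary. Our task is therefore to satisfy the reciprocity equations with a chain of bundles. Equivalently, the platform must arrange all the data in one stream and give each agent a prefix that contains its own dataset.

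\paragraph{The algorithm of Akrami and Chaudhury.}
Their algorithm resolves agents one at a time and maintains a circulation of credit targets below the actual credits. A resolved donor reduces what it gives to each unresolved recipient until the corresponding target is nearly met. We keep their resolution order and their target circulation. However, their reductions are made separately at each recipient, and they generally produce incomparable bundles. Fixed targets may determine the bundles completely, as in the example above. To obtain a chain, the targets must move together with the data.

\paragraph{A common ceiling.}
We maintain a single bundle, the \emph{ceiling}, that bounds what any unresolved agent will receive. Targets at these agents stay below the credits at the ceiling. Each round lowers the ceiling and reroutes the targets until, at some recipient, \emph{all} targets nearly equal the credits at the ceiling. That recipient is resolved and receives the ceiling as its bundle. The ceiling only decreases, so the bundles form a chain.

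To carry out a round, we give each agent one variable. A resolved donor controls its coordinate of the ceiling. An unresolved recipient controls the gap between the credits at its bundle and their targets. We want lowering a variable to move surplus from its owner to the other agents. In a system with this property, surplus can be balanced by computing a fixed point of an $\ell_1$-contraction.

\paragraph{Shadow bundles.}
The property fails when a target reaches zero. If donor $i$ keeps lowering the ceiling after its target at $j$ has vanished, the other credits at $j$ keep rising and no target falls to offset them. Surplus then moves away from $j$.

We repair this by computing the targets at $j$ from a \emph{shadow bundle}, whose $i$th coordinate stops following the ceiling when $i$'s target vanishes. The shadow bundle may exceed the ceiling, but only for donors who are owed nothing at $j$. By cross-monotonicity, it understates the credit of every other donor, so the targets remain feasible at the true ceiling. One extra variable per donor--recipient pair implements this exactly. A whole round becomes one contraction in at most $n^2$ dimensions, and a conservation argument shows that its fixed point closes the gap at some recipient.

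\subsection{Further Related Work}
\label{sec:related}

The term \emph{resale-proof} comes from work on a single information good that is sold for money and loses value as it spreads~\cite{NQM91}. Ali et al.~\cite{ACL20} study how resale erodes the price of information. Our setting has many goods and no money. Barter that requires each side to hold something the other lacks has been studied for file sharing~\cite{AKV13}, and chains are its terminal states.

In the contract of Hakim et al.~\cite{HPY26}, two agents swap as many data points as the smaller one has collected. This yields nested bundles if prefixes are shared, and the exchanges of Section~\ref{sec:existence} have a similar form. Their contract balances quantities, whereas ours must balance credits for heterogeneous utilities. Yang and Kandasamy~\cite{YK26} and Tang et al.~\cite{TSCM26} study the exchange of replicable goods among competitors.

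The link between order preservation, conservation and $\ell_1$-nonexpansiveness is due to Crandall and Tartar~\cite{CT80}. Haslebacher~\cite{Has25} used a discounted map of this kind for the ARRIVAL problem. Our extra variables play the role of diodes in a monotone network~\cite{Min60}. Polynomial algorithms for $\ell_1$ fixed points were given by Fan and Kim~\cite{FK26} and, in a real-arithmetic model, by Chen and Daskalakis~\cite{CD26}. The logarithmic dependence on $L/\eps$ in our result rests on this work; our contribution is the reduction.

The protocol of Section~\ref{sec:stream} assigns credit by a path method in the sense of cost sharing~\cite{Fri04}, with an adaptively chosen path. It resembles deficit-based file sharing~\cite{SNS12}, and its analysis adapts the harmonic bound for greedy cup emptying~\cite{DS87,ABF03}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:existence} proves existence. Section~\ref{sec:alg} gives the algorithm and its welfare guarantee, and Section~\ref{sec:complements} treats complementary datasets.

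\section{Preliminaries}
\label{sec:prelim}

We use the model of~\cite{ACGM25,AC26} with $n\ge2$ agents. A \emph{bundle} is a vector $z\in[0,1]^n$ of fractions of the $n$ datasets. The platform fixes an order within each dataset and always shares prefixes. The union of two bundles is therefore their coordinatewise maximum $z\vee z'$. We write $z\wedge z'$ for the minimum, $\one_T$ for the indicator of $T\subseteq[n]$, and $e_i=\one_{\{i\}}$. Also, $[t]_+=\max\{t,0\}$ and $\clp(t)=\min\{1,[t]_+\}$.

An \emph{exchange} is a matrix $x\in[0,1]^{n\times n}$ whose column $x_{\cdot j}$ is the bundle of agent $j$. This agent has a continuous, nondecreasing utility $u_j:[0,1]^n\to[0,1]$ with $u_j(0)=0$. When $j$ receives $z$, donor $i$ earns the \emph{share} $c_{ij}(z)$. Shares are assumed to be continuous and \emph{admissible}: they are nonnegative, $c_{ij}$ is nondecreasing in $z_i$, and
\[
c_{ij}(z)=0\text{ if }z_i=0\quad\text{(normalization)},\qquad
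\textstyle\sum_ic_{ij}(z)=u_j(z)\quad\text{(efficiency)}.
\]
We abbreviate $u_j(x)=u_j(x_{\cdot j})$ and $c_{ij}(x)=c_{ij}(x_{\cdot j})$. The \emph{surplus} of agent $i$ is
\[
\Delta_i(x)=\sum_jc_{ij}(x)-u_i(x)=\sum_jc_{ij}(x)-\sum_jc_{ji}(x).
\]
Surpluses sum to zero. An exchange is \emph{$\eps$-reciprocal} if all $|\Delta_i(x)|\le\eps$, and \emph{reciprocal} if this holds with $\eps=0$.

\begin{definition}
\label{def:stability}
The \emph{pool} of a coalition $T$ is $P_T(x)=\one_T\vee\bigvee_{k\in T}x_{\cdot k}$. An exchange $x$ is
\begin{enumerate}
\item \emph{core-stable} if every nonempty $T$ has a member $i$ with $u_i(\one_T)\le u_i(x)$;
\item \emph{resale-proof} if every nonempty $T$ has a member $i$ with $u_i(P_T(x))\le u_i(x)$;
\item \emph{nested} if $x_{ii}=1$ for all $i$ and every two columns are comparable coordinatewise.
\end{enumerate}
\end{definition}

No sequence of side deals within $T$ gives anyone more than $P_T(x)$. The definition thus also covers partial and repeated resale.

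\begin{proposition}
\label{prop:nested}
Every nested exchange is resale-proof, and every resale-proof exchange is core-stable. If all utilities are strictly increasing in every coordinate, every resale-proof exchange is nested.
\end{proposition}
\begin{proof}
In a nested exchange, let $i$ have the largest bundle in $T$. Then $x_{ki}\ge x_{kk}=1$ for all $k\in T$, so $P_T(x)=x_{\cdot i}$ and $i$ does not gain. The second claim follows from $\one_T\le P_T(x)$. Under strict monotonicity, an agent with $x_{ii}<1$ gains on its own, and two agents with incomparable bundles both gain by pooling.
\end{proof}

Shares are \emph{cross-monotone} if $c_{ij}(z)$ is nonincreasing in $z_k$ for all $k\ne i$. They are \emph{$L$-Lipschitz} if each $c_{ij}$ is $L$-Lipschitz in its own coordinate $z_i$, for a known integer $L\ge1$. Shares with both properties satisfy
\begin{equation}
c_{ij}(z)\le Lz_i,\qquad\quad
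c_{ij}(z)\ge c_{ij}(z')\ \text{ whenever } z\le z' \text{ and } z_i=z'_i.
\label{eq:basic}
\end{equation}
The \emph{Shapley share} $c_{ij}(z)$ is the Shapley value of $i$ in the game $T\mapsto u_j(z\wedge\one_T)$. A utility is \emph{submodular} if $u(z)+u(z')\ge u(z\vee z')+u(z\wedge z')$ for all $z,z'$, and \emph{supermodular} if the opposite inequality always holds. Shapley shares of monotone, submodular, coordinatewise $L$-Lipschitz utilities are admissible, cross-monotone and $L$-Lipschitz~\cite[Proposition~2.2]{AC26}.

A \emph{share query} specifies a rational bundle and a tolerance $\tau$, and returns a rational number within $\tau$ of the share. The errors may be adversarial. We have \emph{fine access} if a query takes time polynomial in the input size, the bit length of the bundle, and $\log(1/\tau)$. We have \emph{coarse access} if the dependence is on $1/\tau$ instead; this is the model of~\cite{AC26}. Sampling permutations gives coarse access to the Shapley shares of any efficiently computable utility, with high probability. Fine access holds, for example, for facility-location utilities $\sum_\ell\max_ia_{i\ell}(z_i)$ with efficiently computable nondecreasing $a_{i\ell}$, whose Shapley values have a closed form~\cite{LO73}.

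For fine access we use the following result.

\begin{theorem}[{Fan and Kim~\cite[Theorem~1, $p=1$]{FK26}}]
\label{thm:fk}
Let $F:[0,1]^d\to[0,1]^d$ be nonexpansive in $\ell_1$. Suppose that an oracle, given a dyadic point and an integer $b$, returns a dyadic point of the cube within $2^{-b}$ of the value of $F$ in each coordinate. For $0<\delta<1$, a deterministic algorithm finds a dyadic $\xi$ with $\|F(\xi)-\xi\|_1\le\delta$. It uses $\poly(d,\log(1/\delta))$ oracle calls and bit operations, including the bits exchanged with the oracle.
\end{theorem}

\section{Existence of Fair and Resale-Proof Exchanges}
\label{sec:existence}

\subsection{Status exchanges}

Give each agent a \emph{status} $p_i\in[0,n]$, and define the \emph{status exchange} by
\[
x_{ij}(p)=\clp(1+p_j-p_i).
\]
Its diagonal entries equal one, and $p_j\ge p_k$ implies $x_{\cdot j}(p)\ge x_{\cdot k}(p)$. It is therefore nested. We raise the status of agents with positive surplus by the continuous map
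\begin{equation}
F_i(p)=\min\bigl\{n,\,[p_i+\Delta_i(x(p))]_+\bigr\}.
\label{eq:status-map}
\end{equation}

\begin{lemma}[Fixed points are reciprocal]
\label{lem:status}
If $\|F(p)-p\|_\infty\le\rho$ for some $0\le\rho\le\frac12$, then $x(p)$ is $n\rho$-reciprocal.
\end{lemma}
\begin{proof}
Call agent $i$ \emph{high} if $\Delta_i>\rho$ and \emph{low} if $\Delta_i<-\rho$. By~\eqref{eq:status-map}, a high agent has $p_i\ge n-\rho$ and a low agent has $p_i\le\rho$. We claim that some set $A$ contains every high agent, contains no low agent, and has $\sum_{i\in A}\Delta_i\le0$.

If no agent is high, take $A=\varnothing$. If no agent is low, take $A=[n]$. Otherwise, the largest low status and the smallest high status differ by at least $n-1$. Between them, two consecutive statuses differ by at least one. Let $A$ consist of the agents above this gap. For $i\in A$ and $j\notin A$ we have $x_{ij}(p)=0$, so $i$ earns no credit at $j$. Credits within $A$ cancel, and hence $\sum_{i\in A}\Delta_i\le0$.

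The surpluses in $A$ are at least $-\rho$ and have nonpositive sum, so each is at most $n\rho$. The surpluses outside $A$ are at most $\rho$ and have nonnegative sum, so each is at least $-n\rho$.
\end{proof}

\begin{theorem}
\label{thm:existence}
For all continuous monotone utilities and continuous admissible shares, there is a reciprocal exchange that is nested, and hence resale-proof.
\end{theorem}
\begin{proof}
By Brouwer's theorem, $F$ has a fixed point in $[0,n]^n$. Apply Lemma~\ref{lem:status} with $\rho=0$ and Proposition~\ref{prop:nested}.
\end{proof}

\subsection{Status exchanges are hard to find}

It is natural to try to compute the statuses directly when utilities are submodular. The next proposition rules this out unless $\PPAD$ has polynomial-time algorithms. It explains why Section~\ref{sec:alg} builds its chain adaptively, and it is not used afterwards.

The proof adapts the activation device of~\cite[Section~4]{AC26} and starts from the same problem. Given a loop-free digraph $([m],E)$ with $m\ge2$, and $0<\delta\le1$, one must find $s\in[0,1]^m$ such that
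\begin{equation}
\bigl|s_k-[1-S_k]_+\bigr|\le\delta\quad(k\in[m]),
\qquad\text{where } S_k=\sum_{j:(j,k)\in E}s_j.
\label{eq:dpge}
\end{equation}
This is $\PPAD$-hard for some inverse-polynomial $\delta$ (Papadimitriou and Peng~\cite{PP21}, in the form stated in~\cite[Section~4.1]{AC26}).

\begin{proposition}
\label{prop:status-hard}
For some inverse-polynomial $\eps$, finding $p$ such that $x(p)$ is $\eps$-reciprocal is $\PPAD$-hard. This holds for monotone submodular utilities whose Shapley shares are $4$-Lipschitz and exactly computable in polynomial time.
\end{proposition}
\begin{proof}
The agents are $0,1,\dots,m$. Let $o_k$ and $d_k$ be the out-degree and in-degree of vertex $k$. Put $M=14m$, $D=16m^2$, $\eps=\delta/D$, and
\[
h(t)=\clp(2t),\qquad r(t)=\clp(M(2t-1)),\qquad C_k=M+1+2o_k-2d_k.
\]
Define the utilities by
\[
Du_0(z)=\sum_{k=1}^mC_kz_k,\qquad
Du_j(z)=2Mz_0+2\sum_{k:(j,k)\in E}\bigl(1-(1-h(z_k))(1-r(z_0))\bigr).
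\]
They are monotone, submodular, zero at zero, at most one, and coordinatewise $4$-Lipschitz. Each term involves at most two donors, so the Shapley shares are explicit. For $k\ge1$, the only nonzero ones are $Dc_{k0}(z)=C_kz_k$ and $Dc_{kj}(z)=h(z_k)(2-r(z_0))$ for $(j,k)\in E$.

Let $x=x(p)$ be $\eps$-reciprocal, and set $s_k=r(x_{0k})$. The formulas show that $D\Delta_k$ differs from $M(x_{k0}-2x_{0k})$ by at most $|C_k-M|+2d_k+2o_k\le6m$. Hence
\[
|x_{k0}-2x_{0k}|\le(6m+1)/M\le\tfrac12.
\]
This excludes $x_{0k}=1$. Thus $p_k<p_0$, $x_{k0}=1$, and $x_{0k}=1+p_k-p_0\in[\frac14,\frac34]$. The statuses of agents $1,\dots,m$ therefore differ by at most $\frac12$, and $h(x_{kj})=1$ for all $j,k\ge1$. Substitution gives
\[
D\Delta_k=C_k+2d_k-S_k-2Mx_{0k}-2o_k=1-S_k-M(2x_{0k}-1).
\]
So $|M(2x_{0k}-1)-(1-S_k)|\le\delta$. Applying $\clp$ to both terms yields~\eqref{eq:dpge}.
\end{proof}

\section{The Algorithm}
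\label{sec:alg}

In this section shares are cross-monotone and $L$-Lipschitz, and $0<\eps\le1$.

\subsection{The ceiling algorithm}

For an $n\times n$ matrix $f$, define the \emph{balance} and \emph{income} of agent $i$ by
\[
\bal_i(f)=\sum_jf_{ij}-\sum_jf_{ji},\qquad \inc_i(f)=\sum_jf_{ji}.
\]
For $f=c(x)$, these are $\Delta_i(x)$ and $u_i(x)$. A \emph{benchmark} is a matrix $f^0$ with zero balances and $0\le f^0_{ij}\le c_{ij}(\one)$. The algorithm starts from any benchmark. The choice $f^0=0$ suffices for reciprocity and stability.

\begin{definition}[State]
\label{def:state}
A \emph{state} consists of a partition of $[n]$ into \emph{resolved} agents $S$ and \emph{active} agents $R$, a bundle $x_{\cdot k}$ for each $k\in S$, a \emph{ceiling} $z\in[0,1]^n$ with $z_j=1$ for all $j\in R$, and a \emph{target} matrix $f$ such that, for all $i\in[n]$,
\[
f_{ik}=c_{ik}(x_{\cdot k})\quad(k\in S),\qquad\quad
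0\le f_{ij}\le c_{ij}(z)\quad(j\in R).
\]
\end{definition}

The algorithm stores only the active columns of $f$. The resolved columns serve the analysis and need not be known exactly. Each round performs the following operation.

\begin{definition}[Lower Ceiling]
\label{def:lower}
\emph{Input.} A state with $R\ne\varnothing$.

\emph{Output.} An agent $v\in R$, a bundle $w\le z$ with $w_j=1$ for all $j\in R$, and targets $f'$. Resolving $v$ with $x_{\cdot v}=w$ and replacing $(z,f)$ by $(w,f')$ must give a state, and
\begin{equation}
|\bal_i(f')-\bal_i(f)|\le\frac\eps n,\qquad
\inc_i(f')\ge\inc_i(f)-\frac\eps n\qquad(i\in[n]).
\label{eq:round}
\end{equation}
\end{definition}

\begin{algorithm}[ht]
\caption{The ceiling algorithm}
\label{alg:ceiling}
\begin{algorithmic}[1]
\State $S\gets\varnothing$; $R\gets[n]$; $z\gets\one$; $f\gets f^0$.
\While{$R\ne\varnothing$}
  \State $(v,w,f')\gets\textsc{LowerCeiling}$ applied to the current state.
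  \State $x_{\cdot v}\gets w$; move $v$ from $R$ to $S$.
  \State $z\gets w$; $f\gets f'$.
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Implementing Lower Ceiling with one contraction}
\label{sec:lower}

Fix a state with $R\ne\varnothing$. Let $\theta$ be the largest power of two that is at most $\eps/(24n^4L)$, and put
\begin{equation}
\sigma=4n^3L\theta\le\frac{\eps}{6n}.
\label{eq:parameters}
\end{equation}
For $i\in[n]$ and $j\in R$, the \emph{slack} is $s_{ij}=c_{ij}(z)-f_{ij}\ge0$. Slacks are constants throughout the round, and $\sum_is_{ij}\le u_j(z)\le1$.

\subsubsection{The auxiliary network}

The network has a node for each agent and a \emph{relay} node $(i,j)$ for each pair in $S\times R$. It has $d\le n^2$ nodes, and each node has one variable:
\[
\lambda_j\in[0,1]\ \ (j\in R),\qquad
w_i\in[0,z_i]\ \ (i\in S),\qquad
t_{ij}\in[0,\,z_i-f_{ij}/L]\ \ (i\in S,\ j\in R).
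\]
The last interval is nonempty because $f_{ij}\le c_{ij}(z)\le Lz_i$. We write $\xi$ for the vector of all variables, $\mathcal B\subseteq[0,1]^d$ for this box, and $\bar\xi$ for its top corner.

Set $w_j=1$ for $j\in R$, so that $w$ is a candidate for the new ceiling. The \emph{shadow bundle} $y^j$ of an active agent $j$ is given by
\[
y^j_i=\max\{w_i,t_{ij}\}\quad(i\in S),\qquad\quad y^j_i=1\quad(i\in R).
\]
Thus $w\le y^j\le z$. For $i\in[n]$ and $j\in R$, let
\begin{equation}
\varphi_{ij}=c_{ij}(y^j)-\lambda_js_{ij},\qquad\quad
g_{ij}=\begin{cases}\varphi_{ij},&i\in R,\\ L\,[w_i-t_{ij}]_+,&i\in S.\end{cases}
\label{eq:flows}
\end{equation}
An active donor $i$ sends $\varphi_{ij}$ directly to $j$. A resolved donor $i$ sends $g_{ij}$ to the relay $(i,j)$, which sends $\varphi_{ij}$ to $j$. If the relay is balanced, then $\varphi_{ij}\ge0$, and $y^j_i>w_i$ is possible only when $\varphi_{ij}=0$.

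At the corner $\bar\xi$, all shadow bundles equal $z$ and $\varphi_{ij}=g_{ij}=f_{ij}$. Let $\Psi_a(\xi)$ be the change in the net outflow of node $a$ relative to this corner:
\begin{equation}
\begin{aligned}
\Psi_i&=\sum_{j\in R}(g_{ij}-f_{ij}) &&(i\in S),\\
\Psi_{(i,j)}&=\varphi_{ij}-g_{ij} &&(i\in S,\ j\in R),\\
\Psi_j&=\sum_{k\in R}(\varphi_{jk}-f_{jk})-\sum_{i\in[n]}(\varphi_{ij}-f_{ij}) &&(j\in R).
\end{aligned}
\label{eq:psi}
\end{equation}

\begin{lemma}[Structure of the network]
\label{lem:network}
On the box $\mathcal B$:
\begin{enumerate}
\item $\sum_a\Psi_a(\xi)=0$, and $\Psi(\bar\xi)=0$;
\item $\Psi_a$ is nonincreasing in $\xi_b$ for all $b\ne a$;
\item raising $\xi_a$ by $\eta$ raises $\Psi_a$ by at most $nL\eta$;
\item $\Psi_a(\xi)\le nL\xi_a$ if $a$ is a resolved agent or a relay.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) follows from~\eqref{eq:psi}. We check the others for each type of node. Shadow bundles are nondecreasing in $w$ and $t$, and they do not depend on $\lambda$.

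\emph{Resolved agents.} The function $\Psi_i=\sum_{j\in R}(L[w_i-t_{ij}]_+-f_{ij})$ depends only on $w_i$ and the variables $t_{ij}$. It is nonincreasing in the latter, $nL$-Lipschitz in $w_i$, and at most $nLw_i$.

\emph{Relays.} Since $[w_i-t_{ij}]_+=y^j_i-t_{ij}$, we have
\[
\Psi_{(i,j)}=\bigl(c_{ij}(y^j)-Ly^j_i\bigr)+Lt_{ij}-\lambda_js_{ij}.
\]
The bracket is nonincreasing in $y^j_i$ by the Lipschitz bound, and in all other coordinates of $y^j$ by cross-monotonicity. It is therefore nonincreasing in every variable. It is also nonpositive by~\eqref{eq:basic}. This gives (2), (3) and (4).

\emph{Active agents.} By efficiency, $\Psi_j$ equals a constant plus
\[
\sum_{k\in R}c_{jk}(y^k)-u_j(y^j)-\sum_{k\in R\setminus\{j\}}\lambda_ks_{jk}+\lambda_j\sum_{i\ne j}s_{ij}.
\]
The $j$th coordinate of every shadow bundle is fixed at one, so each $c_{jk}(y^k)$ is nonincreasing in $w$ and $t$. The same holds for $-u_j(y^j)$. The third term is nonincreasing in the other $\lambda_k$. Finally, the coefficient of $\lambda_j$ is at most one. This gives (2) and (3).
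\end{proof}

\subsubsection{Balancing the network and closing a gap}

The corner $\bar\xi$ is already a zero of $\Psi$. We need an approximate zero at which some $\lambda_v$ is small. A slight discount toward the origin selects such a point. Define
\begin{equation}
\Phi(\xi)=\xi-\frac{\Psi(\xi)}{nL},\qquad\quad
G(\xi)=(1-\theta)\,[\Phi(\xi)]_+,
\label{eq:G}
\end{equation}
where the positive part is taken coordinatewise.

\begin{lemma}[The contraction]
\label{lem:contraction}
The map $G$ sends $\mathcal B$ to itself and is a $(1-\theta)$-contraction in $\ell_1$. If $\xi\in\mathcal B$ satisfies $\|\xi-G(\xi)\|_1\le\theta^2$, then
\begin{equation}
\|\Psi(\xi)\|_1\le\sigma\qquad\text{and}\qquad\min_{j\in R}\lambda_j\le\theta.
\label{eq:near-zero}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:network}(1)--(3), raising one variable by $\eta$ changes $\Phi$ by a nonnegative vector with sum $\eta$. Changing one coordinate at a time shows that $\Phi$ is order-preserving and $\ell_1$-nonexpansive. In particular, $\Phi(\xi)\le\Phi(\bar\xi)=\bar\xi$. This proves the first sentence.

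Now suppose that $\|\xi-G(\xi)\|_1\le\theta^2$. For each node $a$, using $\Phi_a\le1$,
\[
\frac{\Psi_a}{nL}=\xi_a-\Phi_a\ge\xi_a-[\Phi_a]_+
=(\xi_a-G_a)-\theta[\Phi_a]_+\ge-|\xi_a-G_a|-\theta.
\]
The negative entries of $\Psi$ thus have total magnitude at most $nL(\theta^2+d\theta)\le2n^3L\theta$. Since the entries sum to zero, $\|\Psi\|_1\le4n^3L\theta=\sigma$.

For the second bound, first suppose that $\Phi_a<0$ for some $a$. By Lemma~\ref{lem:network}(4), $a$ is an active agent. Since $G_a=0$, we get $\lambda_a\le\theta^2$. Otherwise $G(\xi)=(1-\theta)\Phi(\xi)$. As $\Phi$ preserves the sum of the coordinates,
\[
\theta\sum_a\xi_a=\sum_a(\xi_a-G_a)\le\theta^2.
\]
In this case every variable is at most $\theta$.
\end{proof}

Algorithm~\ref{alg:lower} turns such a point into the next state. As Definition~\ref{def:state} requires, the columns of $f'$ that it does not compute are $f'_{iv}=c_{iv}(w)$ and $f'_{ik}=f_{ik}$ for $k\in S$.

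\begin{algorithm}[ht]
\caption{\textsc{LowerCeiling}}
\label{alg:lower}
\begin{algorithmic}[1]
\State Find $\xi=(\lambda,w,t)\in\mathcal B$ with $\|\xi-G(\xi)\|_1\le\theta^2$.
\State Choose $v\in R$ with the smallest $\lambda_v$.
\For{$i\in[n]$ and $j\in R\setminus\{v\}$}
  \State Choose $f'_{ij}\ge0$ with $0\le\min\{g_{ij},c_{ij}(w)\}-f'_{ij}\le\theta$.
\EndFor
\State \Return $(v,w,f')$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness of Lower Ceiling]
\label{lem:lower}
Algorithm~\ref{alg:lower} is well defined, and its output satisfies Definition~\ref{def:lower}.
\end{lemma}
\begin{proof}
The point $\xi$ exists by Banach's theorem, and it satisfies~\eqref{eq:near-zero}. Extend $g$ to an $n\times n$ matrix by $g_{ik}=f_{ik}$ for $k\in S$. We compare both $f'$ and $f$ with $g$.

\emph{The matrix $g$ nearly fits under the new ceiling.} Let $j\in R$. If $i\in R$, the bundles $w\le y^j\le z$ agree in coordinate $i$. By~\eqref{eq:basic},
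\begin{equation}
0\le f_{ij}=c_{ij}(z)-s_{ij}\le g_{ij}\le c_{ij}(y^j)\le c_{ij}(w)\qquad(i,j\in R).
\label{eq:active-grow}
\end{equation}
If $i\in S$, then $g_{ij}\ge0$ by definition. When $g_{ij}>0$, we have $y^j_i=w_i$, so~\eqref{eq:basic} gives
\[
g_{ij}=\varphi_{ij}-\Psi_{(i,j)}\le c_{ij}(y^j)+|\Psi_{(i,j)}|\le c_{ij}(w)+|\Psi_{(i,j)}|.
\]
Thus $g\ge0$, and
\begin{equation}
\sum_{j\in R}\sum_{i\in[n]}[g_{ij}-c_{ij}(w)]_+\le\sigma.
\label{eq:overshoot}
\end{equation}
Since $g\ge0$, the numbers $f'_{ij}$ in the loop exist. They lie in $[0,c_{ij}(w)]$, so the output defines a state.

\emph{Column $v$ nearly equals the true credits.} By monotonicity and efficiency,
\[
\sum_ic_{iv}(w)=u_v(w)\le u_v(y^v)
=\sum_ig_{iv}+\sum_{i\in S}\Psi_{(i,v)}+\lambda_v\sum_is_{iv}
\le\sum_ig_{iv}+2\sigma.
\]
Using $|a|=a+2[-a]_+$, we obtain
\[
\sum_i|c_{iv}(w)-g_{iv}|\le2\sigma+2\sum_i[g_{iv}-c_{iv}(w)]_+.
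\]
In the other active columns, $|f'_{ij}-g_{ij}|\le[g_{ij}-c_{ij}(w)]_++\theta$. With~\eqref{eq:overshoot}, these bounds give
\begin{equation}
\sum_{i,j}|f'_{ij}-g_{ij}|\le2\sigma+2\sigma+n^2\theta\le5\sigma.
\label{eq:close}
\end{equation}

\emph{Balances and incomes.} From~\eqref{eq:psi},
\[
\bal_i(g)-\bal_i(f)=\Psi_i\ \ (i\in S),\qquad
\bal_j(g)-\bal_j(f)=\Psi_j+\sum_{i\in S}\Psi_{(i,j)}\ \ (j\in R).
\]
Each of these differences has absolute value at most $\sigma$. A resolved agent has the same income in $g$ and $f$. For an active agent $j$, inequality~\eqref{eq:active-grow} gives
\[
\inc_j(g)-\inc_j(f)=\sum_{k\in R}(g_{jk}-f_{jk})-\bigl(\bal_j(g)-\bal_j(f)\bigr)\ge-\sigma.
\]
By~\eqref{eq:close}, passing from $g$ to $f'$ changes any balance or income by at most $5\sigma$. Since $6\sigma\le\eps/n$, this proves~\eqref{eq:round}.
\end{proof}

\subsubsection{Running time and rational encodings}

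\begin{lemma}[Cost of Lower Ceiling]
\label{lem:time}
Suppose that $z$ and the active columns of $f$ are rational. With fine access, Algorithm~\ref{alg:lower} takes time polynomial in their bit length, the input size, and $\log(L/\eps)$. With coarse access, the same holds with $L/\eps$ in place of $\log(L/\eps)$. In both cases, each number it returns has $O(\log(nL/\eps))$ bits.
\end{lemma}
\begin{proof}
Evaluating $G$ requires the at most $2n^2$ shares $c_{ij}(y^j)$ and $c_{ij}(z)$. Queries with tolerance $\tau$ determine each $\varphi_{ij}$ within $2\tau$, each $\Psi_a$ within $4n\tau$, and each $G_a$ within $4\tau$. Extend $G$ to the cube by $\widetilde G(\xi)=G(\xi\wedge\bar\xi)$. This is again a $(1-\theta)$-contraction. By clipping and rounding the estimates, we can evaluate it to any precision with dyadic values in the cube.

We first find $\xi$ with $\|\xi-\widetilde G(\xi)\|_1\le\theta^2/2$. With fine access, apply Theorem~\ref{thm:fk}. With coarse access, iterate $\widetilde G$ from the origin, evaluating each step with $\ell_1$ error at most $\theta^3/8$. After $k$ steps, the distance to the fixed point is at most $(1-\theta)^kd+\theta^2/8$. For $k=\lceil\theta^{-1}\ln(8d/\theta^2)\rceil$, this is at most $\theta^2/4$, so the residual is at most $\theta^2/2$. Both $k$ and the inverse tolerance are polynomial in $nL/\eps$.

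Replace $\xi$ by $\xi\wedge\bar\xi$. This does not increase the residual, because the image is unchanged and lies in $\mathcal B$. Then round each coordinate down to a multiple of the largest power of two that is at most $\theta^2/(4d)$. The point stays in $\mathcal B$ and moves by at most $\theta^2/4$. Its residual is now at most $\theta^2$.

To compute $f'_{ij}$, estimate $\min\{g_{ij},c_{ij}(w)\}$ within $\theta/4$. Subtract $\theta/4$, round down to a multiple of $\theta/4$, and take the positive part. All outputs lie on grids that depend only on $n$, $L$, $\eps$ and $d$, and they have the stated length.
\end{proof}

\subsection{Correctness}

\begin{theorem}
\label{thm:main}
Suppose that the shares are admissible, cross-monotone and $L$-Lipschitz. For every rational $0<\eps\le1$ and every rational benchmark $f^0$, Algorithm~\ref{alg:ceiling} returns an exchange $x$ that is nested, exactly resale-proof and $\eps$-reciprocal, and that satisfies
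\[
u_j(x)\ge\inc_j(f^0)-\eps\qquad(j\in[n]).
\]
The algorithm is deterministic. Its running time is polynomial in the input size, $\log L$ and $\log(1/\eps)$ with fine access, and polynomial in the input size, $L$ and $1/\eps$ with coarse access.

In particular, this applies to Shapley shares of monotone, submodular, coordinatewise $L$-Lipschitz utilities. If only the utilities can be evaluated efficiently, the second time bound holds for a randomized algorithm that succeeds with high probability.
\end{theorem}
\begin{proof}
The initial values form a state. By Lemma~\ref{lem:lower}, each round produces a state with one more resolved agent, so there are $n$ rounds.

The bundles are the successive ceilings, which decrease. Agent $v$ is active at the start of the round that resolves it, so $x_{vv}=w_v=1$. Hence $x$ is nested, and it is resale-proof by Proposition~\ref{prop:nested}.

In the final state all agents are resolved, so $f=c(x)$. Its balances are the surpluses $\Delta_i(x)$ and its incomes are the utilities $u_i(x)$. The initial balances are zero. Summing~\eqref{eq:round} over the rounds gives $|\Delta_i(x)|\le\eps$ and $u_i(x)\ge\inc_i(f^0)-\eps$.

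Lemma~\ref{lem:time} bounds the cost of each round and shows that bit lengths do not grow across rounds. For the last claim, a Shapley share is the mean of a $[0,1]$-valued marginal contribution over a random permutation. By Hoeffding's inequality and a union bound, polynomially many samples per query meet all the tolerances with high probability.
\end{proof}

\subsection{The welfare cost of resale-proofness}
\label{sec:welfare}

Define the \emph{retention} of an instance as the largest $\gamma\in[0,1]$ such that
\[
c_{ij}(\one)\ge\gamma\,u_j(e_i)\qquad\text{for all } i,j.
\]
With Shapley shares, additively separable utilities have $\gamma=1$. If each utility depends on at most $k$ donors, then $\gamma\ge1/k$, since each of them comes first among the $k$ with probability at least $1/k$. Let $\OPT$ be the maximum of the \emph{welfare} $\sum_ju_j$ over all reciprocal exchanges, stable or not.

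\begin{corollary}
\label{cor:welfare}
Suppose that the shares are admissible, cross-monotone and $L$-Lipschitz, with retention $\gamma$.
\begin{enumerate}
\item For every reciprocal exchange $x^*$, there is a reciprocal nested exchange $x$ with $u_j(x)\ge\gamma\,u_j(x^*)$ for all $j$.
\item Within the time bounds of Theorem~\ref{thm:main}, one can compute a nested, $\eps$-reciprocal exchange with welfare at least $\gamma\,\OPT-\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each share increases in its own coordinate and decreases in the others, so $c_{ij}(x^*)\le c_{ij}(e_i)=u_j(e_i)$. Hence $\gamma\,c(x^*)$ is a benchmark, with incomes $\gamma\,u_j(x^*)$. Rationality of the benchmark was used only to bound the running time. For every $\eps>0$, we therefore obtain a nested, $\eps$-reciprocal exchange with utilities at least $\gamma\,u_j(x^*)-\eps$. The nested exchanges form a compact set, and utilities and shares are continuous. A limit point as $\eps\to0$ proves (1).

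For (2), let $\tau=\eps/(2n^3)$, and compute rationals $q_{ij}\ge0$ with $c_{ij}(\one)-\tau\le q_{ij}\le c_{ij}(\one)$. By linear programming, find a matrix $0\le f^0\le q$ with zero balances and maximum total $\sum_{i,j}f^0_{ij}$. Let $x^*$ attain $\OPT$, and decompose $\gamma\,c(x^*)$ into simple cycles and loops. Removing cycle weight at most $\tau$ for each of the $n^2$ entries brings this circulation below $q$. Its total falls by at most $n^3\tau=\eps/2$. Thus $\sum_j\inc_j(f^0)\ge\gamma\,\OPT-\eps/2$. Apply Theorem~\ref{thm:main} to $f^0$ with accuracy $\eps/(2n)$.
\end{proof}

Core stability alone can already force this loss.

\begin{proposition}
\label{prop:tight}
For all $\gamma\in[0,1]$ and $\eta>0$, there is an instance with admissible, cross-monotone, $1$-Lipschitz shares and retention $\gamma$ in which every reciprocal core-stable exchange has welfare at most $(\gamma+\eta)\,\OPT$.
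\end{proposition}
\begin{proof}
Fix $0<\mu\le\frac12$ and an integer $N\ge1$. The agents are $a,0,1,\dots,N$. The nonzero shares are
\[
c_{a0}(z)=\frac{z_a}2,\qquad c_{0a}(z)=\frac{z_0}2,\qquad
c_{10}(z)=\mu z_1\bigl(1-(1-\gamma)z_a\bigr),
\]
together with $c_{0N}(z)=\mu z_0$ and $c_{k+1,k}(z)=\mu z_{k+1}$ for $1\le k<N$. Each utility is the sum of the shares at its recipient. Since $\mu\le\frac12$, the utilities are monotone and at most one. The shares have the stated properties, and the retention is $\gamma$.

Sharing fully along the cycle $0\to N\to\dots\to1\to0$, and sharing nothing else, is reciprocal. Thus $\OPT\ge N\mu$.

Now let $x$ be reciprocal and core-stable. Reciprocity gives $u_a(x)=x_{a0}/2$ and $u_k(x)=c_{10}(x)$ for $1\le k\le N$. If $x_{a0}<1-2\mu$, then both $u_a(x)$ and $u_0(x)\le x_{a0}/2+\mu$ are below $\frac12$, so $\{0,a\}$ blocks. Hence $x_{a0}\ge1-2\mu$ and $c_{10}(x)\le\mu(\gamma+2\mu)$. The welfare of $x$ is at most
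\[
2+N\mu(\gamma+2\mu)\le\Bigl(\gamma+2\mu+\frac2{N\mu}\Bigr)\OPT.
\]
Choose $\mu$ small and then $N$ large.
\end{proof}

\section{Complementary Datasets}
\label{sec:complements}

We now drop cross-monotonicity. The complexity then depends on when credit is assigned.

\subsection{Credit assigned to the final bundles}

\begin{corollary}
\label{cor:ppad}
Suppose that the shares are admissible, computable in polynomial time, and Lipschitz in $\ell_\infty$ with a given bound. Then finding a nested, $\eps$-reciprocal exchange is in $\PPAD$. Finding any resale-proof, $\eps$-reciprocal exchange is $\PPAD$-hard for some inverse-polynomial $\eps$, even for monotone supermodular utilities with such Shapley shares.
\end{corollary}
\begin{proof}
The map~\eqref{eq:status-map} is Lipschitz and computable in polynomial time, so finding a point with residual at most $\eps/(2n)$ is in $\PPAD$~\cite{EY10}. Lemma~\ref{lem:status} converts this point into the required exchange. Finding an $\eps$-reciprocal, core-stable exchange is $\PPAD$-hard for the stated class~\cite[Theorem~4.6]{AC26}, and resale-proof exchanges are core-stable.
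\end{proof}

\subsection{Credit assigned on delivery}
\label{sec:stream}

Let dataset $i$ consist of $m_i\ge1$ indivisible records in a fixed order, so that $z_i$ is a multiple of $1/m_i$. Utilities are arbitrary monotone functions on these bundles, and we assume that they can be evaluated exactly. For each record, add up its largest possible marginal utilities to the agents other than its owner. Let $V$ be the maximum of these sums.

Agent $j$ starts with its own dataset and with self-credit $u_j(e_j)$. When it receives a record, the owner is credited with the resulting increase in $u_j$. This is the Shapley share of that single delivery. The credits at $j$ add up to its utility. They depend on the order of delivery, however, and generally differ from the Shapley shares of the final bundle. Corollary~\ref{cor:ppad} therefore does not apply.

Let the \emph{balance} $b_i$ be agent $i$'s total credit minus its utility. In Algorithm~\ref{alg:stream}, the agent with the lowest balance sends its next record to all remaining agents, and it leaves if it has none. Each remaining agent $j$ holds the bundle $z\vee e_j$.

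\begin{algorithm}[ht]
\caption{The broadcast protocol}
\label{alg:stream}
\begin{algorithmic}[1]
\State $R\gets[n]$; $z\gets0$; $b\gets0$.
\While{$R\ne\varnothing$}
  \State Choose $i\in R$ with the smallest $b_i$, breaking ties by index.
  \If{$i$ has no record left to send}
    \State $x_{\cdot i}\gets z\vee e_i$; $R\gets R\setminus\{i\}$.
  \Else
    \State $z'\gets z+e_i/m_i$.
    \State For each $j\in R\setminus\{i\}$, move $u_j(z'\vee e_j)-u_j(z\vee e_j)$ from $b_j$ to $b_i$.
    \State $z\gets z'$.
  \EndIf
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

\begin{lemma}[Bounded balances]
\label{lem:balances}
After every step, $-H_nV\le b_i\le H_n^2V$ for all $i$.
\end{lemma}
\begin{proof}
A balance stops changing when its agent leaves, so it suffices to consider agents in $R$. Let $\mu\ge0$ be the largest value that $\min_{j\in R}b_j$ has taken so far. A balance rises only when it is the minimum, and it then rises by at most $V$. Hence $b_j\le\mu+V$ for all $j\in R$.

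We claim that every set $T\subseteq R$ of $k\ge1$ agents has average balance at least
\[
\mu-(H_{n-1}-H_{k-1})V.
\]
This holds initially and whenever $\mu$ has just increased, since all balances in $R$ are then at least $\mu$. Consider a step that leaves $\mu$ unchanged. A departure preserves the claim. Suppose that $i$ broadcasts. If $i\in T$, the total balance of $T$ does not fall. If $i\notin T$, then before the step the average of $T$ is at least that of $T\cup\{i\}$, because $b_i$ is the minimum. That average is at least $\mu-(H_{n-1}-H_k)V$. The step lowers the average of $T$ by at most $V/k$, which proves the claim.

Taking $k=1$ gives the lower bound in the lemma. It also shows that the balances in $R$ always lie in an interval of length $(H_n+1)V$.

Broadcasts preserve the average balance of $R$. When one of $r\ge2$ agents leaves, this average rises by at most $(H_n+1)V/r$. It starts at zero, so it never exceeds $(H_n+1)(H_n-1)V$. The same bound holds for $\mu$, and therefore $b_j\le\mu+V\le H_n^2V$.
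\end{proof}

\begin{theorem}
\label{thm:stream}
For arbitrary monotone utilities over indivisible records, with credit assigned on delivery, Algorithm~\ref{alg:stream} uses $O(n\sum_im_i)$ utility evaluations and has the following properties.
\begin{enumerate}
\item Its output is nested, and hence resale-proof and core-stable.
\item After every step, each agent's credit and utility differ by at most $H_n^2V$.
\item If one or more agents withhold a final segment of their records, at least one of them receives no more utility from the protocol than it would have if nobody had withheld.
\end{enumerate}
For divisible data and coordinatewise $L$-Lipschitz utilities, the bound in (2) can be made at most $\eps\in(0,1]$ using $O(n^3L\log^2n/\eps)$ evaluations.
\end{theorem}
\begin{proof}
There are $\sum_im_i$ broadcasts, each with $O(n)$ evaluations. An agent $i$ leaves only when $z_i=1$, so its bundle is the current $z$. Since $z$ only increases, the output is nested. Statement (2) is Lemma~\ref{lem:balances}.

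For (3), the runs with and without withholding agree until the first time a withholding agent $i$ is chosen and declares that it has no record left. It then leaves with $z\vee e_i$. In the other run, it holds the same bundle at that moment and can only receive more.

For divisible data, cut each dataset into $\lceil nLH_n^2/\eps\rceil$ equal pieces and treat them as records. Then $V\le\eps/H_n^2$.
\end{proof}

The bound in (2) is optimal up to a factor of $2H_n^2$. Suppose that two agents hold one record each, worth $V$ and $V/2$ to the other. Core stability forces at least one delivery, and every such outcome leaves a balance of magnitude at least $V/2$.

\section*{AI Methodology Statement}
\addcontentsline{toc}{section}{AI Methodology Statement}
An AI system produced the results and text of this paper. The proofs have not been checked by a human referee or a proof assistant. The results of~\cite{AC26,EY10,FK26,PP21} are used as stated above and are not reproved.

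\end{document}
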